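# Grid-based Boosting with Random Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Grid-based Gradient Boosting Decision Tree (GridGBDT) may shift its grid at random in every round, but its minimax rate $n^{-1/(d+2)}$ for Lipschitz classification has been proved only with the shifts switched off. This paper determines how far that guarantee extends. We study the square loss with fully grown trees and no clipping, for $d\ge2$ features, at least three bins per axis, and shrinkage bounded away from one. For uniform features and grid size $h\asymp n^{-1/(d+2)}$, we find the exact order of the worst-case excess error for every shift size and every number of rounds. With fixed shrinkage and a sufficiently large multiple of $\log n$ rounds, the minimax rate survives if and only if the maximal shift is $\mathcal O(h/(\log n)^{1/3})$. Retuning does not repair the loss. When the shifts range over a whole bin, the best grid size and stopping time give the exact order
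$$\Big(\frac{\sqrt{\log n}\,(\log\log n)^{d-1}}{n}\Big)^{1/(d+2)}.$$
The upper bounds hold for all Lipschitz feature densities, including those with dependent coordinates.

**Keywords** Gradient boosting decision tree · Random shift · Consistency · Lower bound · Minimax rate

## 1 Introduction

Tree ensembles benefit from diversity among their members. For trees that cut along a grid, a simple source of diversity is to translate the grid at random before each tree is built. Zheng et al. (2026) use this device in GridForest and GridGBDT, two ensembles built on GridCART (Zheng et al., 2023).

Their guarantees for the two ensembles differ. GridForest keeps the minimax rate with shifts of the order of a bin. Their Theorem 19 gives the same rate for GridGBDT after $\Omega(\log n)$ rounds, but only on a common unshifted grid, and they list the shifted case as a limitation of the analysis.

We show that the restriction reflects the behavior of the algorithm. Boosting needs about $\log n$ rounds to forget its initial value, and during those rounds each new grid lets it fit more noise. Our results concern the square loss, fully grown trees, $d\ge2$, grid size $h\le1/3$, and shrinkage $\nu\le\nu_0<1$. Except in Proposition 14, the iterates are not clipped. The contributions are as follows:

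1. We prove a consistency rate for GridGBDT with shifts, for every Lipschitz feature density and $h\le(\log n)^{-2d}$ (Theorem 7).
2. We prove a lower bound under uniform features that holds for any number of rounds (Theorem 11). The two bounds match when $h\asymp n^{-1/(d+2)}$, which identifies the shifts that preserve the minimax rate (Corollary 12).
3. For each ratio of shift size to grid size, we determine the best worst-case rate obtainable by tuning the grid and the stopping time (Theorem 13). With full shifts, no tuning is minimax optimal.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 explains what shifting changes. Sections 5 and 6 give the upper and lower bounds, and Section 7 combines them. Sections 8 and 9 contain limitations and conclusions. The proofs are in the appendices.

## 2 Related Work

**Boosting random histograms:** The closest result is Theorem 19 of Zheng et al. (2026). Cai et al. (2020) and Hang et al. (2021) give regression rates for boosting randomly transformed histograms, with lower bounds for the unboosted base learner. The latter paper analyzes a regularized risk minimizer in place of the boosting iterates. Our bounds concern the iterates, and our lower bounds apply to the boosted classifier itself.

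**Boosting as a kernel method:** Averaging shifted histograms produces a triangular kernel (Scott, 1985). Bühlmann and Yu (2003) analyze boosting with a fixed linear smoother through its spectrum. Ustimenko et al. (2023) connect randomized tree boosting with kernel ridge regression, and Dombry and Duchamps (2022) study vanishing shrinkage. We also use the spectrum of the averaged base learner. However, classification at a fixed shrinkage requires control of the actual random weights at a test point. Kernel interpolation can be inconsistent in fixed dimension (Rakhlin & Zhai, 2019), and our bounds trace a similar deterioration at every stopping time.

**Technical tools:** Our leverage is a version of the ridge leverage score (Alaoui & Mahoney, 2015). We bound it by the exchangeability argument of Mourtada and Rosasco (2022). We compare empirical and population norms by matrix concentration, following Cohen et al. (2013). The logarithmic factors come from a lattice-point count familiar in tensor-product regression (Lin, 2000).

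## 3 Preliminaries

**Setting:** We observe $n$ i.i.d. pairs $(X_i,Y_i)\in[0,1]^d\times\{0,1\}$, where $d\ge2$. The features have law $P$ and density $p$, and $\eta(x)=\Pr[Y=1\mid X=x]$. The excess error of a classifier is the integral of $|2\eta-1|\,dP$ over the set where it disagrees with the Bayes classifier.

**Assumption 1** The function $\eta$ is $L$-Lipschitz, where $L>0$.

**Assumption 2** The density $p$ is Lipschitz on $[0,1]^d$.

Assumption 2 follows from Assumptions 2 and 3 of Zheng et al. (2026), and it does not require independent coordinates. For uniform features, the minimax excess error under Assumption 1 has order $n^{-1/(d+2)}$ (Yang, 1999).

**Algorithm:** Let $h=1/N$ for an integer $N\ge3$, and let $\delta_{\max}=\rho h$ with $0<\rho\le1$. The grid with shift $\delta$ cuts axis $k$ at $\delta_k+ih$ for $0\le i<N$. For $y\in\mathbb R^n$, let $\Pi_\delta y$ be the function that equals the average of the $y_i$ on each cell of this grid. On cells without samples we set it to zero.

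Draw $\delta_1,\dots,\delta_M$ independently and uniformly from $[0,\delta_{\max}]^d$. Given $0<\nu\le\nu_0<1$, set
$$F_0=\bar Y,\qquad F_m=F_{m-1}+\nu\,\Pi_{\delta_m}(Y-F_{m-1}),\qquad \hat f_M=\mathbb I\{F_M>1/2\}.\tag{1}$$
A bar denotes the sample mean. Inside $\Pi_\delta$, $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$, a function stands for its vector of sample values. Thus $\Pi_\delta$ is also an orthogonal projection of $\mathbb R^n$.

Recursion (1) is Algorithm 6 of Zheng et al. (2026) with the square loss, fully grown trees, and the above convention for empty cells. Indeed, a tree grown until no cut has positive Influence gain reproduces the residual histogram on the nonempty cells. Since a path never repeats a cut, depth $dN$ suffices, whereas their Theorem 19 prescribes depth $\Omega(N^5)$. That theorem also clips the iterates to $[0,1]$, which has no effect on (1) when the grid is unshifted.

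**Notation:** Put
$$t=\nu M,\qquad q=nh^d,\qquad \theta=(1-\nu)^M,\qquad \ell=(\log n)^d.$$
Let $\Lambda_0(u)=1$, and let $\Lambda_s(u)=1+\sqrt u\,\log^{s-1}(e+u)$ for $s\ge1$. Define
$$V_s=\min\Big\{\rho^s,\ \sqrt{\rho^s\Lambda_s(t\rho^s)/q}\Big\},\qquad V=\sum_{s=0}^dV_s.\tag{2}$$

We write $\mathcal R$ for the supremum of the expected excess error of $\hat f_M$ over all $L$-Lipschitz $\eta$, with uniform features. The symbol $\mathbb E_\delta$ averages over shifts only. Throughout, $n$ is sufficiently large. This threshold and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $L$, $\nu_0$ and the Lipschitz constant of $p$. They are uniform in $h,\rho,\nu$ and $M\ge1$.

## 4 Difference Between Fixed and Shifted Grids

### 4.1 Roadmap for Bounding the Error

On a fixed grid, $F_M$ is a convex combination of $\bar Y$ and one histogram, so its noise level stays bounded by that of the histogram. With shifts, the projections do not commute, and the ensemble gradually resolves distances much smaller than $h$.

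The output is still linear in the labels. Let $G[y]$ be the result of (1) with labels $y$ and initial value zero, and let $F[y]=\bar y+G[y-\bar y\mathbf 1]$. Write $G[y](x)=\langle w(x),y\rangle$ and $F[y](x)=\langle W(x),y\rangle$. With $\varepsilon_i=Y_i-\eta(X_i)$,
$$F_M(x)=F[\eta](x)+\langle W(x),\varepsilon\rangle .$$
For constant labels $\mathbf 1$, the residual after $m$ rounds is $(1-\nu)^m\mathbf 1$. Hence $\langle w,\mathbf 1\rangle\in[0,1]$. Since $W=w+(1-\langle w,\mathbf 1\rangle)\mathbf 1/n$,
$$\|w\|^2\le\|W\|^2\le\|w\|^2+1/n.\tag{3}$$
It remains to understand the weights $w(x)$ and the noiseless fit $F[\eta]$.

### 4.2 Where the Cuts Can Fall

Call the cubes of the unshifted grid *base cubes*. Let $z(x)\in[0,1)^d$ be the relative position of $x$ in its base cube. Put $\bar\rho=\rho$ if $\rho\le1/2$, and $\bar\rho=1$ otherwise.

**Definition 1** *(Boxes)* For a base cube $Q$ and $S\subseteq[d]$, the box of type $S$ is
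$$Z=\{x\in Q:\ z_k(x)<\bar\rho\text{ exactly for }k\in S\}.$$
We write $s=|S|$, $q_Q=nP(Q)$ and $n_Z=nP(Z)$.

We discard empty boxes, so every box has volume $\asymp\rho^sh^d$. Cuts cross a box only in the directions of $S$. For $j\in\{0,1,\dots\}^S$, define on $Z$
$$e_j=\prod_{k:\,j_k>0}\sqrt2\cos(\pi j_kz_k/\bar\rho),\qquad [j]=\prod_{k\in S}\max\{1,j_k\}.$$
For $f=\sum_jc_je_j$, let $\|f\|_Z^2=\sum_j[j]^2c_j^2$. If $g$ is constant on the cells $C$ of a shifted grid, let $|g|_Z^2=\sum_{C\cap Z\ne\emptyset}g(C)^2$.

**Lemma 1** *For each $\delta$, let $g_\delta$ be constant on the cells of the grid with shift $\delta$, and let these functions be uniformly bounded. On every box $Z$, the function $f=\mathbb E_\delta g_\delta$ has a uniformly convergent expansion in the $e_j$, and $\|f\|_Z^2\lesssim\mathbb E_\delta|g_\delta|_Z^2$.*

**Definition 2** *(Good cubes)* Let $Q^*$ be the cube of side $3h$ concentric with $Q$. We call $Q$ *regular* if $Q^*\subseteq[0,1]^d$ and $0<\sup_{Q^*}p\le2\inf_{Q^*}p$. A regular cube is *good* if each of the $6^d$ subcubes of $Q^*$ of side $h/2$ holds at least half its expected number of samples. Boxes inherit these names.

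By the Chernoff bound, a regular cube fails to be good with probability at most $6^de^{-cq_Q}$. Every shifted cell meeting a good cube contains one of those subcubes, and so holds $\gtrsim q_Q$ samples. A cell meets at most $4^d$ boxes. Consequently, if $g$ is constant on the cells of one shifted grid,
$$\sum_{Z\text{ good}}n\int_Zg^2\,dP\le\sum_{Z\text{ good}}q_Q|g|_Z^2\lesssim\|g\|^2.\tag{4}$$

### 4.3 Leverage as the Measure of Noise

Fix the sample and a point $x$, and define $a_\delta\in\mathbb R^n$ by $(\Pi_\delta y)(x)=\langle a_\delta,y\rangle$. Note that $\Pi_\delta a_\delta=a_\delta$.

**Definition 3** *(Leverage)* For $\tau>0$,
$$J_x(\tau)=\min_{u\in\mathbb R^n}\big\{\|u\|^2+\tau\,\mathbb E_\delta\|a_\delta-\Pi_\delta u\|^2\big\}.$$

**Lemma 2** *(a) $\mathbb E_\delta\|w(x)\|^2\le4J_x(t)$.*

*(b) Let $\tau=\nu m$ for an integer $1\le m\le M$, and let $0<\epsilon<1$. If $\Delta=J_x(\epsilon\tau)-2\epsilon J_x(\tau)>0$, then for an absolute constant $c>0$,*
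$$\Pr\nolimits_\delta\big[\|w(x)\|^2\ge c\Delta\big]\ge c\Delta/J_x(\tau).$$

Part (b) is the key to the lower bound. It shows that the noise present at an earlier round $m$ cannot be removed by running longer, even until the sample is interpolated.

## 5 Consistency Rate of Shifted GridGBDT

### 5.1 Estimating the Leverage

**Lemma 3** *For every type $S$, every $\tau>0$, and an independent test point $X$,*
$$\mathbb E\big[\min\{1,J_X(\tau)\}\,\mathbb I\{X\text{ is in a good box of type }S\}\big]\lesssim\Lambda_s(\tau\rho^s)/q .$$

For the converse, call $s$ *admissible* if $s=d$ or $\rho\le1/2$. Let $\Omega=[h,1-h)^d$. Let $U_s$ consist of the points of $\Omega$ with $z_k<\rho$ exactly for $k\le s$. For admissible $s$, this set has volume $\asymp\rho^s$ and lies in boxes of type $\{1,\dots,s\}$.

**Lemma 4** *Let the features be uniform, let $s$ be admissible, and let $\tau\rho^s\ge1$. Draw $x$ uniformly from $U_s$. With probability at least $2^{-d-2}$ over $x$ and the sample, either the cube of $x$ is not good or*
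$$J_x(\tau)\gtrsim\Lambda_s(\tau\rho^s)/(q\rho^s).$$

Thus a box with about $q\rho^s$ samples behaves like a model with $\Lambda_s(\tau\rho^s)$ parameters.

### 5.2 Estimating the Noiseless Fit

Write $G[y]=\nu\sum_mT_m$, where $T_m$ is the $m$-th tree, and put
$$\mathcal E(y)=\mathbb E_\delta\Big[\|G[y]\|^2+\nu\sum_m\|T_m\|^2\Big],\qquad \gamma_Z=\Lambda_s(t\rho^s)/n_Z .$$

**Lemma 5** *We have $\mathcal E(y)\le2\langle y,\mathbb E_\delta G[y]\rangle$ and $\mathcal E(y)\le4\|y\|^2$. Moreover, there is an event $\mathcal A$, determined by the features and of probability at least $1-1/n$, on which*
$$\sum_{Z\text{ good}}\frac{n\,\mathbb E_\delta\int_ZG[y]^2\,dP}{1+\ell^2\gamma_Z^2}\lesssim\mathcal E(y),\qquad \sum_{Z\text{ good}}q_Q\|\mathbb E_\delta G[y]\|_Z^2\lesssim t\,\mathcal E(y)$$
*for every $y$ and every run of at most $M$ rounds.*

### 5.3 Consistency Guarantee

**Proposition 6** *Under Assumptions 1 and 2, if $h\le\ell^{-2}$, then*
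$$\mathbb E\min\big\{1,\ |F_M(X)-(1-\theta)\eta(X)-\theta\,\mathbb EY|\big\}\lesssim h+V.$$

Wherever $\hat f_M$ disagrees with the Bayes classifier, $|2\eta-1|\le2\min\{1,|F_M-\eta|\}$. The upper bound follows.

**Theorem 7** *(Consistency rate with shifts) Under Assumptions 1 and 2, if $h\le\ell^{-2}$, then the expected excess error of (1) is*
$$\mathcal O\big((1-\nu)^M+h+V\big).$$

## 6 Lower Bounds

In this section the features are uniform. Each term of Theorem 7 has its own example. Constant targets close to $1/2$ force the term $V$.

**Lemma 8** *(Noise) There is a constant $A_0$ such that $\mathcal R\gtrsim V$ whenever $t\ge A_0$ and $q\ge A_0$.*

One might hope to compensate with a coarser grid, since the ensemble resolves distances below $h$. This fails because a wave whose period divides $h$ averages to zero over every full cell, whatever the shift. Put
$$h_*=h\ \text{ if }\rho\le1/2,\qquad h_*=\min\{h,\,t^{-1/(2d)}\}\ \text{ if }\rho>1/2.$$

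**Lemma 9** *(Invisible waves) $\mathcal R+V\gtrsim h_*$.*

The last example has a small positive margin on half of the space and a mean below $1/2$.

**Lemma 10** *(Initial value) (a) If $h\le\ell^{-2}$, then $\mathcal R+h+V\gtrsim\theta$.*

*(b) For each fixed $q_1$, there is $c(q_1)>0$ such that $\mathcal R\ge c(q_1)$ whenever $q\le q_1$ and $n$ is large in terms of $q_1$.*

**Theorem 11** *(Lower bound for every tuning) For all parameters allowed in Section 3, $\mathcal R\gtrsim h_*+V$. If in addition $h\le\ell^{-2}$, then*
$$\mathcal R\gtrsim(1-\nu)^M+h_*+V.$$

## 7 How Far the Grid Can Be Shifted

### 7.1 The Standard Grid

**Corollary 12** *(Exact error curve) Let $h\asymp n^{-1/(d+2)}$. Then $\mathcal R\asymp(1-\nu)^M+V$, uniformly in $\rho$, $\nu\le\nu_0$ and $M$. The minimax rate is attained if and only if*
$$(1-\nu)^M=\mathcal O(h)\qquad\text{and}\qquad\delta_{\max}=\mathcal O\Big(h^2+\frac h{(\nu M)^{1/3}}\Big).$$
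*For $\delta_{\max}=h$,*
$$\mathcal R\asymp(1-\nu)^M+\min\big\{1,\ h\,t^{1/4}\log^{(d-1)/2}(e+t)\big\}.$$

The exponent $1/3$ comes from the boxes with $s=1$. They occupy a fraction of order $\rho$ of the space, and the noise there has size $h(t/\rho)^{1/4}$. They therefore contribute $h(\rho^3t)^{1/4}$.

**Table 1** Worst-case excess error for $h\asymp n^{-1/(d+2)}$, fixed $\nu$, and a large constant $C$

| $\delta_{\max}$ | Rounds | Order of the error | Source |
|---|---|---|---|
| $0$ | at least $C\log n$ | $h$ | Zheng et al. (2026) |
| $\mathcal O(h^2)$ | at least $C\log n$ | $h$ | Corollary 12 |
| $\mathcal O(h/(\log n)^{1/3})$ | $C\log n$ | $h$ | Corollary 12 |
| $h$ | $C\log n$ | $h(\log n)^{1/4}(\log\log n)^{(d-1)/2}$ | Corollary 12 |
| $h$ | at least $h^{-4}/(\log n)^{2d-2}$ | $1$ | Corollary 12 |

### 7.2 The Best Possible Tuning

**Theorem 13** *(Exact tuned rate) Let $d\ge2$. For every $\rho\in(0,1]$ and $\nu\in(0,\nu_0]$, both of which may depend on $n$,*
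$$\inf_{N\ge3,\ M\ge1}\mathcal R\ \asymp\ \left(\frac{1+\sqrt{\rho^3\log n}\,\big(1+\rho^{3/2}\log\log n\big)^{d-1}}{n}\right)^{1/(d+2)}.$$
*In particular, some choice of $N$ and $M$ is minimax optimal if and only if $\rho=\mathcal O((\log n)^{-1/3})$. The upper bound holds for every density satisfying Assumption 2.*

Under the parameter choices of Zheng et al. (2026), clipping does not remove the loss.

**Proposition 14** *Let $h\asymp n^{-1/(d+2)}$, $\delta_{\max}=h$ and $M\asymp\log n$, with $\nu$ fixed. If every iterate in (1) is clipped to $[0,1]$, the worst-case excess error under uniform features is still*
$$\Omega\big(n^{-1/(d+2)}(\log n)^{1/4}(\log\log n)^{(d-1)/2}\big).$$

## 8 Limitations

The results concern fully grown trees and the square loss. Shallow trees and the logistic loss make the recursion nonlinear and are not covered. Clipping is treated only in Proposition 14.

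The parameters in Theorem 13 may depend on $n$, $d$ and $L$, but not on the sample. The restriction $\nu\le\nu_0<1$ is needed, because one round with $\nu=1$ is an ordinary histogram. Our lower bounds are for the worst Lipschitz target, so they do not exclude a benefit from shifting on smoother targets.

## 9 Conclusions

We determined the statistical cost of random shifts in square-loss GridGBDT with fully grown trees. At fixed shrinkage, the minimax guarantee for a common grid extends to shifts of order $h/(\log n)^{1/3}$ with logarithmic stopping, and to shifts of order $h^2$ when the number of rounds may be arbitrarily large. Neither range can be enlarged. With full shifts, the best tuning misses the minimax rate by the factor given in Theorem 13.

## Appendix A: Proofs of Lemmas 1 and 2

We first record elementary facts. For $R\ge1$, $u>0$ and $0<\epsilon\le1$,
$$\#\{j\in\{1,2,\dots\}^s:[j]\le R\}\asymp\Lambda_s(R^2),\qquad\sum_{j\in\{0,1,\dots\}^s}\frac u{u+[j]^2}\lesssim\Lambda_s(u),\tag{A1}$$
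$$\Lambda_s(\epsilon u)\gtrsim\epsilon^{2/3}\Lambda_s(u).\tag{A2}$$
The count follows by induction on $s$, and the sum by grouping $[j]$ dyadically. For (A2), use $\log(e+u)\le(1+\log(1/\epsilon))\log(e+\epsilon u)$.

Suppose that $\eta$ takes values in $[1/4,3/4]$. Given the features, the shifts and $x$, the centered sum $\langle W,\varepsilon\rangle$ has second moment $\asymp\|W\|^2$ and fourth moment $\lesssim\|W\|^4$. By Hölder's inequality, its negative part has mean $\gtrsim\|W\|$. The Paley–Zygmund inequality then gives, conditionally,
$$\Pr\big[\langle W,\varepsilon\rangle\le-c\|W\|\big]\ge c.\tag{A3}$$

### Proof of Lemma 1

For $k\in S$, put $\xi_k=z_k/\bar\rho$ and $\sigma_k=\delta_k/(\bar\rho h)$. The $\sigma_k$ are independent, with densities at most $2$ on $[0,1]$. On $Z$,
$$g_\delta=\sum_{S'\subseteq S}\beta_{S'}(\delta)\prod_{k\in S'}\mathbb I\{\xi_k<\sigma_k\},\qquad\sum_{S'}\beta_{S'}(\delta)^2\lesssim|g_\delta|_Z^2 .$$

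Consider the expectation of one summand, and let $S''$ be the support of $j$. Its $j$-th coefficient vanishes unless $S''\subseteq S'$. In that case it equals
$$\frac1{\pi^{|S''|}[j]}\,\mathbb E_\delta\Big[\beta_{S'}\prod_{k\in S'\setminus S''}\sigma_k\prod_{k\in S''}\sqrt2\sin(\pi j_k\sigma_k)\Big].$$
For fixed $S''$, the sine products are orthonormal under Lebesgue measure. Bessel's inequality bounds the corresponding part of $\sum[j]^2c_j^2$ by $2^d\,\mathbb E_\delta\beta_{S'}^2$. Summing over $S'$ and $S''$ proves the norm bound.

The series converges uniformly because $\sum_j[j]^{-2}<\infty$. It equals $f$ everywhere on $Z$ because $f$ is continuous there. □

### Proof of Lemma 2

For a sequence $A=(\delta_1,\dots,\delta_k)$ of shifts, let $R(A)=(I-\nu\Pi_{\delta_1})\cdots(I-\nu\Pi_{\delta_k})$. This is a contraction. The weights of the run with these shifts are
$$w(A)=\nu\sum_{i=1}^kR(\delta_1,\dots,\delta_{i-1})\,a_{\delta_i}.$$
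Hence concatenation satisfies
$$w(AB)=w(A)+R(A)w(B).\tag{A4}$$

**(a)** Prepending a shift $\delta$ changes $w$ to $w'=w+\nu(a_\delta-\Pi_\delta w)$. For any $u$,
$$w'-u=(I-\Pi_\delta)(w-u)+\big[(1-\nu)\Pi_\delta(w-u)+\nu(a_\delta-\Pi_\delta u)\big].$$
Orthogonality and convexity give $\|w'-u\|^2\le\|w-u\|^2+\nu\|a_\delta-\Pi_\delta u\|^2$. Therefore
$$\|w(x)-u\|^2\le\|u\|^2+\nu\sum_{i=1}^M\|a_{\delta_i}-\Pi_{\delta_i}u\|^2.\tag{A5}$$
Take expectations, with $u$ the minimizer in Definition 3, and use $\|w\|^2\le2\|u\|^2+2\|w-u\|^2$.

**(b)** Let $H=\mathbb E_\delta\Pi_\delta$, with eigenvalues $\lambda_i\in[0,1]$. If $Hu=0$, then $\Pi_\delta u=0$ and $\langle a_\delta,u\rangle=0$ almost surely. Thus $\mathbb E_\delta a_\delta=Hu^*$ for some $u^*$, and
$$\mathbb E_\delta\|a_\delta-\Pi_\delta u\|^2=\sigma^2+\langle u-u^*,H(u-u^*)\rangle$$
for some $\sigma^2\ge0$. In an eigenbasis of $H$,
$$J_x(\tau)=\tau\sigma^2+\sum_i(u_i^*)^2\frac{\tau\lambda_i}{1+\tau\lambda_i}.$$
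The terms of $J_x(\epsilon\tau)$ with $\tau\lambda_i<1$, together with $\epsilon\tau\sigma^2$, total at most $2\epsilon J_x(\tau)$. Hence $\sum_{\tau\lambda_i\ge1}(u_i^*)^2\ge\Delta$.

Now take independent sequences $A,B,C$ of lengths $m$, $M-m$ and $m$. Expanding $w(ABC)$ in two ways by (A4) gives
$$v:=w(A)-R(AB)w(C)=w(AB)-R(A)w(BC).$$
By the first expression and part (a), $\mathbb E_\delta\|v\|^2\le16J_x(\tau)$. By independence,
$$\mathbb E_\delta v=\big(I-(I-\nu H)^M\big)\big(I-(I-\nu H)^m\big)u^*,$$
so $\|\mathbb E_\delta v\|^2\ge(1-e^{-1})^4\Delta$. By Paley–Zygmund, $\|v\|\ge\|\mathbb E_\delta v\|/2$ with probability at least $\|\mathbb E_\delta v\|^2/(64J_x(\tau))$.

The second expression gives $\|v\|\le\|w(AB)\|+\|w(BC)\|$. Both vectors on the right have the law of $w(x)$, so a union bound completes the proof. □

## Appendix B: Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Fix a box $Z$ of type $S$ in a regular cube $Q$. Define the square-summable vector $\psi(x)=\mathbb I\{x\in Z\}(e_j(x)/[j])_j$.

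Suppose that $Q$ is good, $x\in Z$, and $u$ is supported on the samples in $Z$. Let $\mu$ place mass $1$ at $x$ and mass $-u_i$ at $X_i$. With $n_C$ the number of samples in the cell $C$,
$$\mathbb E_\delta\|a_\delta-\Pi_\delta u\|^2=\mathbb E_\delta\sum_{C\cap Z\neq\emptyset}\frac{\mu(C)^2}{n_C}\lesssim\frac D{q_Q},\qquad D:=\mathbb E_\delta\sum_C\mu(C)^2 .$$
Apply Lemma 1 with $g_\delta(C)=\mu(C)$. Then
$$D=\int f\,d\mu\le\|f\|_Z\Big\|\int\psi\,d\mu\Big\|\lesssim\sqrt D\,\Big\|\int\psi\,d\mu\Big\|.$$
With $\lambda=q_Q/\tau$, it follows that
$$J_x(\tau)\lesssim\min_u\Big\{\|u\|^2+\frac1\lambda\Big\|\psi(x)-\sum_iu_i\psi(X_i)\Big\|^2\Big\}=\psi(x)^\top\Big(\sum_i\psi(X_i)\psi(X_i)^\top+\lambda I\Big)^{-1}\psi(x).$$
Call the last quantity $J'_x$. It is defined for every sample and vanishes for $x\notin Z$.

Let $\Sigma$ be the sum of $\psi\psi^\top$ over the $n$ samples and the test point $X$. The Sherman–Morrison formula gives $J'_X/(1+J'_X)=\psi(X)^\top(\Sigma+\lambda I)^{-1}\psi(X)$. By exchangeability and the concavity of $a\mapsto a/(a+\lambda)$,
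$$\mathbb E\frac{J_X'}{1+J_X'}=\frac{\mathbb E\operatorname{tr}[\Sigma(\Sigma+\lambda I)^{-1}]}{n+1}\le\frac1n\sum_j\frac{\mathbb E\Sigma_{jj}}{\mathbb E\Sigma_{jj}+\lambda}\lesssim\frac{\Lambda_s(\tau\rho^s)}n .$$
The last step uses $\mathbb E\Sigma_{jj}\lesssim q_Q\rho^s/[j]^2$ and (A1). Sum over the at most $h^{-d}$ regular boxes of type $S$. □

### Proof of Lemma 4

Let $g_\delta$ be constant on the cells of the grid with shift $\delta$, and let $f=\mathbb E_\delta g_\delta$. If the cube of $x$ is good, every cell containing $x$ holds a sample. Then, for every $u$,
$$f(x)=\langle u,f\rangle+\mathbb E_\delta\langle a_\delta-\Pi_\delta u,g_\delta\rangle .$$
By Cauchy–Schwarz,
$$J_x(\tau)\ge\frac{f(x)^2}{\|f\|^2+\tau^{-1}\mathbb E_\delta\|g_\delta\|^2}.\tag{B1}$$

We construct a suitable $f$. Let $\mathcal I=\{j\in\{1,2,\dots\}^s:[j]^2\le\tau\rho^s\}$, and put
$$b_j(x)=\prod_{k\le s}\sin(\pi j_kz_k(x)/\rho),\qquad B=\sum_{j\in\mathcal I}b_j(x)^2 .$$
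For $s=0$ there is one index and $B=1$. We have $B\le|\mathcal I|$ and $\mathbb E_xB=2^{-s}|\mathcal I|$. Hence $B\ge2^{-s-1}|\mathcal I|$ with probability at least $2^{-s-1}$.

Fix such an $x$, with base cube $Q$. The translate $Q+\delta$ is a cell. Let $g_\delta$ vanish outside this cell, and on it take the value
$$c(\delta)=\sum_{j\in\mathcal I}b_j(x)\prod_{k\le s}\pi j_k\cos\Big(\frac{\pi j_k\delta_k}{\rho h}\Big).$$
Each summand of $f$ factorizes over the coordinates:

- For $k\le s$, the factor is $\sin(\pi j_kz_k/\rho)\mathbb I\{z_k<\rho\}$ on the bin of $Q$, its negative on the next bin, and zero elsewhere.
- For $k>s$, the factor does not depend on $j$ and lies in $[0,1]$. It is supported on the same two bins and equals $1$ at $x$.

Thus $f(x)=B$. Orthogonality gives $\int f^2\lesssim h^d\rho^sB$ and $\mathbb E_\delta c(\delta)^2\lesssim\tau\rho^sB$.

The denominator of (B1) therefore has mean $\lesssim q\rho^sB$ over the sample, and it is at most twice its mean with probability at least $1/2$. On this event, if $Q$ is good, $J_x(\tau)\gtrsim B/(q\rho^s)$. Now apply (A1). □

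## Appendix C: Proofs of Lemma 5 and Proposition 6

### Proof of Lemma 5

**Step I: Energy.** The residuals $r_0=y$ and $r_m=r_{m-1}-\nu T_m$ satisfy
$$\|r_m\|^2=\|r_{m-1}\|^2-\nu(2-\nu)\|T_m\|^2 .$$
Summing gives $\|G[y]\|^2+\nu\sum_m\|T_m\|^2\le2\langle y,G[y]\rangle$. Hence $\mathcal E(y)\le2\langle y,\mathbb E_\delta G[y]\rangle\le2\|y\|\sqrt{\mathcal E(y)}$, which proves the first two claims.

**Step II: A sampling inequality.** We show that, with probability at least $1-1/n$,
$$n\int_Zf^2\,dP\lesssim\sum_{X_i\in Z}f(X_i)^2+\frac{\ell^2}{n_Z}\|f\|_Z^2\tag{C1}$$
for all regular boxes with $s\ge1$ and all $f=\sum c_je_j$ with $\|f\|_Z<\infty$. This is the event $\mathcal A$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $k\times k$ matrices have norms at most $R$ and their sum has mean $nI$, then the least eigenvalue of the sum exceeds $n/2$ with probability at least $1-ke^{-n/(8R)}$.

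Let $A$ be a large constant. If $n_Z\le A\ell$, then (C1) follows from $n\int_Zf^2dP\lesssim n_Z\|f\|_Z^2$. Otherwise put $u=(n_Z/(A\ell))^2$, so that $\Lambda_s(u)\lesssim n_Z/(A\log n)$.

First restrict to indices $j\in\{0,\dots,n^2\}^S$. Consider the independent quadratic forms
$$B_i(f)=\mathbb I\{X_i\in Z\}f(X_i)^2+P(Z)\|f\|_Z^2/u .$$
By regularity, their mean satisfies $B(f)\gtrsim P(Z)\sum_j(1+[j]^2/u)c_j^2$. Cauchy–Schwarz and (A1) then give $B_i(f)\lesssim\Lambda_s(u)B(f)/P(Z)$. After normalizing by $B$, the matrix bound yields $\sum_iB_i\ge nB/2$, except with probability $(n^2+1)^dn^{-cA}$. This is (C1) for the restricted functions, because $n_Z/u=A^2\ell^2/n_Z$.

For general $f$, the remaining indices contribute a function whose squared supremum is $\lesssim\|f\|_Z^2/n^2$. The last term of (C1) absorbs it. At most $n$ boxes have $n_Z>A\ell$, so a union bound finishes this step for large $A$.

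For a good box with $s=0$, inequality (C1) holds without its last term. Indeed, $f$ is constant on $Z$, and $Z$ contains one of the subcubes of Definition 2.

**Step III: Separating the randomness of the shifts.** With $\delta'$ a fresh shift, write $G[y]=f+g$, where
$$f=\mathbb E_{\delta'}\Pi_{\delta'}\Big(\nu\sum_mr_{m-1}\Big),\qquad g=\nu\sum_m\big(T_m-\mathbb E_{\delta'}\Pi_{\delta'}r_{m-1}\big).$$
The summands of $g$ are martingale differences. Thus $\mathbb E_\delta g(x)^2\le\nu^2\sum_m\mathbb E_\delta T_m(x)^2$ for every $x$. Using (4),
$$\mathbb E_\delta\|g\|^2+\sum_{Z\text{ good}}n\,\mathbb E_\delta\int_Zg^2\,dP\lesssim\mathcal E(y).$$
In particular, $\mathbb E_\delta\|f\|^2\lesssim\mathcal E(y)$. Lemma 1, (4) and Cauchy–Schwarz give
$$\mathbb E_\delta\sum_{Z\text{ good}}q_Q\|f\|_Z^2\lesssim t\,\nu\sum_m\mathbb E_{\delta,\delta'}\|\Pi_{\delta'}r_{m-1}\|^2\le t\,\mathcal E(y).\tag{C2}$$

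For $s\ge1$, we have $t/(n_Zq_Q)\asymp t\rho^s/n_Z^2\le\gamma_Z^2$. Apply (C1) to $f$, divide by $1+\ell^2\gamma_Z^2$, and sum over good boxes. Together with (C2) and the bound for $g$, this proves the first displayed bound of the lemma. The second follows from (C2) by Jensen's inequality, since $\mathbb E_\delta G[y]=\mathbb E_\delta f$. □

### Proof of Proposition 6

**Exceptional sets.** Boundary cubes have total mass $\mathcal O(h)$. On any other irregular cube, $\sup_{Q^*}p\le2(\sup_{Q^*}p-\inf_{Q^*}p)\lesssim h$, so these cubes also have total mass $\mathcal O(h)$. Regular cubes that are not good have expected mass $\lesssim\sum_QP(Q)\min\{1,1/q_Q\}\le\min\{1,1/q\}\le V_0$. Finally,
$$\sum_{Z\text{ regular}}P(Z)\min\{1,\gamma_Z\}\lesssim\sum_s\min\{\rho^s,\Lambda_s(t\rho^s)/q\}\le V.\tag{C3}$$
The loss is bounded by $1$, and $V\ge n^{-1/2}$. We may therefore restrict attention to $\mathcal A$ and to good boxes with $\gamma_Z\le1$.

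**Noise.** Given the features and $X$, Lemma 2(a) and (3) bound the mean of $\min\{1,|\langle W,\varepsilon\rangle|\}$ by $2\min\{1,J_X(t)\}^{1/2}+n^{-1/2}$. Boxes of type $S$ have total mass $\lesssim\rho^s$. By Lemma 3 and Cauchy–Schwarz, the good ones contribute $\mathcal O(V_s+n^{-1/2})$.

**Noiseless fit.** Let $f_0=\eta-\bar\eta$ and $\zeta_m=f_0-\Pi_{\delta_m}f_0$. Then $|\zeta_m|\le L\sqrt d\,h$ on every nonempty cell. Iterating $(I-\nu\Pi_{\delta_m})f_0=(1-\nu)f_0+\nu\zeta_m$ gives
$$F[\eta]=(1-\theta)\eta+\theta\bar\eta-\beta,\qquad\beta=\sum_{m=1}^M\nu(1-\nu)^{m-1}\big(\zeta_m-G_m[\zeta_m]\big).$$
Here $G_m$ is the run with shifts $\delta_{m+1},\dots,\delta_M$, which are independent of $\zeta_m$. The coefficients in $\beta$ sum to at most one. Lemma 5 and Minkowski's inequality therefore give, on $\mathcal A$,
$$\sum_{Z\text{ good}}\frac{\mathbb E_\delta\int_Z\beta^2\,dP}{1+\ell^2\gamma_Z^2}\lesssim h^2 .$$
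By Cauchy–Schwarz and (C3), the expected integral of $|\beta|$ over good boxes with $\gamma_Z\le1$ is
$$\lesssim h\sqrt{1+\ell^2V}\lesssim h+h^2\ell^2+V\lesssim h+V .$$
Since $\mathbb E|\bar\eta-\mathbb EY|\le n^{-1/2}$, the proof is complete. □

## Appendix D: Proofs of the Lower Bounds

### Proof of Lemma 8

We first prove $\mathcal R\gtrsim V_s$ for admissible $s$ with $t\rho^s\ge A$ and $q\rho^s\ge A'$, where $A$ and $A'$ are constants chosen below.

Write $v(\tau)=\Lambda_s(\tau\rho^s)/(q\rho^s)$, and draw $x$ uniformly from $U_s$. There are constants $C_1\ge1$ and $c_1>0$ with the following properties.

1. If $C_1v(\tau)<1$, then the probability that the cube of $x$ is good and $J_x(\tau)>C_1v(\tau)$ is at most $2^{-d-4}$. This follows from Lemma 3 and Markov's inequality.
2. If $0<\epsilon<1$ and $\epsilon\tau\rho^s\ge1$, then with probability at least $2^{-d-2}$, the cube is not good or $J_x(\epsilon\tau)\ge c_1\epsilon^{2/3}v(\tau)$. This follows from Lemma 4 and (A2).

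Fix $\epsilon\in(0,1)$ with $c_1\epsilon^{2/3}\ge4C_1\epsilon$, and let $A=1+1/\epsilon$. Choose $A'\ge2C_1\Lambda_d(A)$ so large that, for $q\ge A'$, a cube in $\Omega$ fails to be good with probability at most $2^{-d-4}$.

Let $m\le M$ be the largest integer with $v(\nu m)\le1/(2C_1)$, and put $\tau=\nu m$. This condition holds whenever $\nu m\rho^s\le A$, so $\tau\rho^s\ge A-1=1/\epsilon$. By maximality and $\Lambda_s(u+1)\lesssim\Lambda_s(u)$,
$$v(\tau)\asymp\min\{1,v(t)\}.$$

With probability at least $2^{-d-3}$, we now have both
$$J_x(\tau)\le C_1v(\tau)\qquad\text{and}\qquad J_x(\epsilon\tau)-2\epsilon J_x(\tau)\ge2C_1\epsilon\,v(\tau).$$
Lemma 2(b) and (3) show that $\|W(x)\|\gtrsim\sqrt{v(\tau)}$ with probability bounded below. This event does not involve the labels.

Take $\eta\equiv1/2+a$, where $a=c\sqrt{v(\tau)}\le1/4$ and $c$ is small. By (A3), $F_M(x)\le1/2$ with probability bounded below. Each such mistake costs $2a$, and $U_s$ has volume $\asymp\rho^s$. Hence $\mathcal R\gtrsim\rho^s\sqrt{v(\tau)}\asymp V_s$.

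Finally, let $t,q\ge A_0:=2^d\max\{A,A'\}$. If $\rho>1/2$, the case $s=d$ applies, and $V\lesssim V_d$. If $\rho\le1/2$, every $s$ is admissible and the case $s=0$ applies. An index that is not covered has $t\rho^s<A$ or $q\rho^s<A'$. In either case $V_s\lesssim q^{-1/2}=V_0$. □

### Proof of Lemma 9

Suppose first that $\rho\le1/2$. In each base cube, $F_M$ is constant on $\{z\in[1/2,1)^d\}$. For small $c$, the target $\eta=1/2+ch\sin(4\pi x_1/h)$ is $L$-Lipschitz and completes a full period across that set. Every such classifier has excess error $\gtrsim h$.

Now let $\rho>1/2$. Boxes are base cubes, and $\gamma_Z=\gamma:=\Lambda_d(t\rho^d)/q$.

If $\gamma>1/\ell$, then $V\gtrsim\ell^{-1/2}$. In this case either $h\le n^{-1/(2d)}$, or $q>\sqrt n$ and hence $t\ge\sqrt n$. Both alternatives give $h_*\le n^{-1/(4d)}\lesssim V$.

We may thus assume $\gamma\le1/\ell$, which implies $q\ge(\log n)^2$. Let $\mathcal A'$ be the event that $\mathcal A$ holds and all cubes in $\Omega$ are good. It has probability $1-o(1)$.

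**Step I: The wave.** Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(1/3,2/3)$ and equals $1$ on $[4/9,5/9]$. For a large constant $A$, let $\omega$ be the least multiple of $2\pi/h$ with $\omega\ge A/h_*$. Put
$$\varphi(x)=\prod_{k=1}^d\chi(x_k)\cos(\omega x_k).$$
The function $\sin(\omega\,\cdot)$ takes the same value at both ends of any interval $I$ of length $h$. Integration by parts therefore gives $|\int_I\chi(u)\cos(\omega u)\,du|\lesssim h/\omega$. Hence $|\int_C\varphi|\lesssim h^d\omega^{-d}$ for every shifted cell $C$ meeting $\Omega$, and $|\int\varphi|\lesssim\omega^{-d}$. On $\mathcal A'$, inequality (4) and Cauchy–Schwarz yield
$$\Big|\int\varphi\,T\Big|\lesssim\omega^{-d}\|T\|/\sqrt n\tag{D1}$$
for every tree $T$.

**Step II: The wave is not learned.** Work on $\mathcal A'$. Put $g=\mathbb E_\delta G[\varphi]$ and $E=\sqrt{\mathcal E(\varphi)/n}$. By (D1) and Cauchy–Schwarz over the rounds,
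$$\Big|\int\varphi g\Big|\lesssim\omega^{-d}\sqrt t\,E\le A^{-d}E .$$
Expand $g=\sum_jc_{Q,j}e_j$ on each cube $Q\subseteq\Omega$. Since $\ell\gamma\le1$, Lemma 5 gives
$$\sum_{Q,j}h^d(1+[j]^2/t)\,c_{Q,j}^2\lesssim E^2 .$$
Let $\Delta_{Q,j}$ be the sample mean of $\varphi e_j\mathbb I_Q$ minus its expectation, so that $\mathbb E\Delta_{Q,j}^2\le h^d/n$. Then
$$\Big|\frac{\langle\varphi,g\rangle}n-\int\varphi g\Big|=\Big|\sum_{Q,j}c_{Q,j}\Delta_{Q,j}\Big|\lesssim\Xi E,\qquad\Xi^2:=\sum_{Q,j}\frac{h^{-d}\Delta_{Q,j}^2}{1+[j]^2/t}.$$
By (A1) and (A2), $\mathbb E\,\Xi^2\lesssim\Lambda_d(t)/q\lesssim1/\ell$.

Lemma 5 also gives $E^2\le2\langle\varphi,g\rangle/n$. Thus $E\lesssim A^{-d}+\Xi$, and one more application of that lemma yields
$$\mathbb E\Big[\mathbb I_{\mathcal A'}\int_\Omega G[\varphi]^2\Big]\lesssim A^{-2d}+1/\ell .$$
Moreover, $|F[\varphi]-G[\varphi]|\le|\bar\varphi|$ and $\mathbb E\bar\varphi^2\lesssim A^{-2d}+1/n$. Therefore
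$$\Pr\big[X\in\Omega,\ F[\varphi](X)>1/4\big]\lesssim A^{-2d}+o(1),$$
with an implied constant independent of $A$.

**Step III: The classification problem.** The set $\{\varphi\ge1/2\}\subseteq\Omega$ has volume bounded below, uniformly in large $A$. Fix $A$ so that the event $\{\varphi(X)\ge1/2,\ F[\varphi](X)\le1/4\}$ has probability bounded below.

Take $\eta=1/2+a(\varphi-1/4)$, where $a=c/\omega\asymp h_*$. For small $c$, this target is $L$-Lipschitz with values in $[1/4,3/4]$. On the event above, $\eta(X)\ge1/2+a/4$, whereas $F[\eta](X)\le1/2$. By (A3), $X$ is then misclassified with probability bounded below. Hence $\mathcal R\gtrsim h_*$. □

### Proof of Lemma 10

Let $c_0=\min\{L,1\}/2$ and $\eta(x)=1/2+a-c_0(x_1-1/2)_+$. Then $\mathbb EY=1/2+a-c_0/8$.

**(a)** Take $a=\theta c_0/16$. On $\{x_1\le1/2\}$, we have $\eta=1/2+a$ but $(1-\theta)\eta+\theta\,\mathbb EY=1/2-a$. By Proposition 6 and Markov's inequality, the excess error is at least
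$$2a\Big(\frac12-\frac{C(h+V)}a\Big)=a-2C(h+V).$$

**(b)** Take $a=c_0/16$. Then $\bar Y\le1/2$ with probability $1-o(1)$. A given $x$ has no sample within supremum distance $h$ with probability at least $(1-2^dq_1/n)^n$, which is bounded below. In that case $F_M(x)=\bar Y$. Integrating over $\{x_1\le1/2\}$ proves the claim. □

### Proof of Theorem 11

We first show that $\mathcal R\gtrsim V$ in all cases. Let $q_1\ge A_0$ be a large constant. If $q\le q_1$, use Lemma 10(b) and $V\le d+1$. If $q>q_1$ and $t\ge A_0$, use Lemma 8.

In the remaining case, $t<A_0$ and $V\lesssim q^{-1/2}$.

- If $h\le\ell^{-2}$, then $h_*=h$ and $\theta\ge e^{-A_0/(1-\nu_0)}$. Lemmas 9 and 10(a) give $\mathcal R+V\gtrsim1$, with a constant independent of $q_1$. Choosing $q_1$ large gives $\mathcal R\gtrsim1$.
- If $h>\ell^{-2}$, then $V\lesssim\ell^d/\sqrt n=o(h_*)$. Lemma 9 gives $\mathcal R\gtrsim h_*\ge V$.

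Lemma 9 now yields $\mathcal R\gtrsim h_*+V$. Finally, suppose that $h\le\ell^{-2}$. If $h_*=h$, Lemma 10(a) gives $\mathcal R\gtrsim\theta$. Otherwise $\theta\le e^{-t}\lesssim t^{-1/(2d)}=h_*$. □

## Appendix E: Proofs for Section 7

### Proof of Corollary 12

Here $V_0\asymp h$, so Theorems 7 and 11 give $\mathcal R\asymp\theta+V$.

We have $V_1\gtrsim\min\{\rho,\,h(\rho^3t)^{1/4}\}$. Hence $V\lesssim h$ forces $\rho\lesssim h+t^{-1/3}$. Conversely, $\rho\lesssim h$ gives $V_s\lesssim h$ for every $s$. If $\rho^3t\lesssim1$, then for $s\ge1$,
$$\rho^s\Lambda_s(t\rho^s)\lesssim1+\rho^{3(s-1)/2}\log^{s-1}(e+\rho^{-2})\lesssim1,$$
and again $V\lesssim h$.

For $\rho=1$, we have $V\asymp V_d$. This gives the last formula, since $\theta\asymp1$ when $t\le1$. □

### Proof of Theorem 13

Let $\Gamma(t)=\sum_{s=0}^d\rho^s\Lambda_s(t\rho^s)$. This function is increasing, and $\Gamma(2t)\lesssim\Gamma(t)$. For $t\ge3$,
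$$\Gamma(t)\asymp1+\sum_{s=1}^d\rho^{3s/2}\sqrt t\,\log^{s-1}t\asymp1+\sqrt{\rho^3t}\,\big(1+\rho^{3/2}\log t\big)^{d-1}.$$
Indeed, if $\rho^s\ge t^{-1/2}$, then $\log(e+t\rho^s)\asymp\log t$. Otherwise both versions of the $s$-th term are $\mathcal O(1)$. We must therefore show that the infimum has order $(\Gamma(\log n)/n)^{1/(d+2)}$.

For the upper bound, take $M=\lceil\nu^{-1}\log n\rceil$ and $h\asymp(\Gamma(\log n)/n)^{1/(d+2)}$. Then $\theta\le1/n$ and $V\lesssim\sqrt{\Gamma(t)/q}\lesssim h$. Apply Theorem 7.

For the lower bound, we may assume that $\mathcal R\le n^{-1/(d+3)}$. If $\rho^3\log n\le1$, then $\Gamma(\log n)\asymp1$ and $h_*=h$. Theorem 11 gives $\mathcal R\gtrsim h+V_0\gtrsim n^{-1/(d+2)}$.

Otherwise $\rho^s\ge(\log n)^{-d/3}$ for every $s$. Since $V\lesssim\mathcal R$, each minimum in (2) is attained by its second argument. Hence $\mathcal R^2\gtrsim\Gamma(t)/q$. Together with $\mathcal R\gtrsim h_*$, this gives
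$$n\,\mathcal R^{d+2}\gtrsim(h_*/h)^d\,\Gamma(t).\tag{E1}$$

- If $h_*=h$, then $h\lesssim n^{-1/(d+3)}$, so Theorem 11 gives $\theta\lesssim n^{-1/(d+3)}$. Since $\theta\ge e^{-t/(1-\nu_0)}$, we have $t\gtrsim\log n$. The right side of (E1) is then $\gtrsim\Gamma(\log n)$.
- If $h_*<h$, then $\rho>1/2$ and $t^{-1/(2d)}\lesssim n^{-1/(d+3)}$. The right side of (E1) is at least $t^{-1/2}\Gamma(t)\gtrsim(\log n)^{d-1}$. This is $\gtrsim\Gamma(\log n)$ because $d\ge2$. □

### Proof of Proposition 14

The proof of Lemma 8 with $s=d$ provides a constant target $\eta=1/2+a\le3/4$ with $a\asymp V_d$. On this target, the unclipped algorithm disagrees with the Bayes classifier at the test point with probability bounded below. It suffices to show that, with probability $1-o(1)$, no unclipped iterate leaves $[0,1]$.

With probability at least $1-2d/M$, all shift coordinates lie in $[h/M^2,\,h-h/M^2]$. Every cell then has volume at least $h^dM^{-2d}$. By the Chernoff bound, with probability $1-o(1)$, all cells of all rounds hold at least $n^{1/(d+2)}$ samples.

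On this event, (A5) with $u=0$ and (3) give $\|W(x)\|^2\le Mn^{-1/(d+2)}+1/n$ at every point and every round. At most $(M+1)(NM+1)^d$ weight vectors occur. Since $\eta$ is constant, $F_m(x)-\eta$ is the inner product of one of these vectors with $\varepsilon$. Hoeffding's inequality and a union bound give $\sup_{m,x}|F_m(x)-\eta|\le1/4$ with probability $1-o(1)$. □
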